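\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bA}{\mathbf{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sol}{sol}
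\DeclareMathOperator{\per}{per}

\begin{document}

\title{Approximating energy function coefficients of every degree with one saddle-point matrix for quadratic systems of Stokes-type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a quadratic differential-algebraic system of Stokes-type with $n_1$ differential equations and $n_2$ constraints, Adjerid and Borggaard showed that the degree $k$ Taylor coefficient of an energy function solves a sparsity-preserving linear system of order $2n_1^k-(n_1-n_2)^k$. We replace these systems by one saddle-point matrix of order $q(n_1+n_2)$ that serves all degrees. We assume that the projected Riccati equation has a stabilizing solution whose gain is known. Four solves per degree then evaluate all energy terms up to degree $d$, and the corresponding feedback terms, at a given unit vector with error at most $\varepsilon$. Here $q=O(p\log(p\gamma))$ with $p=O(\delta^{-1}(d\log\gamma+\log(1/\varepsilon)))$, where $\gamma$ bounds the data and the closed-loop decay time, and $\delta$ is the angle of a sector on which the closed-loop semigroup decays. No low-rank structure is assumed, and the input may enter the constraint. We also give an exact formulation of order $\binom{n_1+n_2+k-1}{k}$. Two lower bounds accompany these results. Exact linear schemes whose matrices are affine in the drift need total order at least $\binom{n_1-n_2+1}{k}$ in the worst case, and computing a single entry of the coefficient with error below $(k!)^{-2}$ is \#P-hard when $k$ is part of the input.
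\end{abstract}

\section{Introduction}

An energy function records the cost of reaching a state of a control system, or of bringing that state to rest. Nonlinear balancing and optimal feedback design both start from such functions. We consider them for the differential-algebraic equation (DAE) of Stokes-type
\begin{equation}\label{eq:dae}
\begin{split}
E_{11}\dot x_1&=A_{11}x_1+A_{12}x_2+N(x_1\otimes x_1)+B_1u,\\
0&=A_{12}^\top x_1+B_2u,\qquad y=C_1x_1,
\end{split}
\end{equation}
where $x_1(t)\in\R^{n_1}$, $x_2(t)\in\R^{n_2}$ with $n_2<n_1$, and $u(t)\in\R^m$. Discretized incompressible flows and boundary control problems have this form, with large sparse matrices. The future energy is the optimal value of
\begin{equation}\label{eq:cost}
\frac12\int_0^\infty |y(t)|^2+\frac1\eta|u(t)|^2\,dt
\end{equation}
as a function of the initial state, and it satisfies a Hamilton-Jacobi-Bellman (HJB) equation.

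Al'brekht \cite{albrekht} and Lukes \cite{lukes} showed that the quadratic Taylor term of such a function comes from a Riccati equation and each later term from a linear system. The Kronecker structure of these systems is exploited in \cite{qqr,kgbb}. Adjerid and Borggaard \cite{ab} carried this approach over to \eqref{eq:dae}. Their main theorem, proved for $B_2=0$, obtains the degree $k$ coefficient $\hat w_k$ from a saddle-point system in the original matrices. Its order is $2n_1^k-(n_1-n_2)^k$, which exceeds $10^9$ in their example with $n_1=1024$ and $k=3$.

Several approaches to this growth are known. For $n$ unconstrained states and degree $d$, Corbin and Kramer \cite{ck} use $O(n^{d+1})$ operations and $O(n^d)$ memory at full order, and they reach larger models by computing the higher terms in a reduced space. Breiten, Kunisch and Pfeiffer \cite{bkp} treat $k=3$ for the Navier-Stokes equations, applying the quadrature of \cite{grasedyck} to approximate the feedback gain without storing the coefficient. Tensor solvers such as \cite{grasedyck,shi} are efficient when the right-hand side has low rank.

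Our main result, Theorem~\ref{th:main}, removes the power $n_1^k$ from the problem of evaluating the expansion. It gives one matrix of order $q(n_1+n_2)$ that serves every degree, together with an error bound for the coefficients of the full-order model. Suppose that the closed-loop semigroup decays on a sector of fixed angle. Then the number of sparse solves is polynomial in the degree, in the number of correct digits, and in the logarithm of the size of the data. The result covers $B_2\ne0$, and the Riccati solution enters only through its $m\times n_1$ gain. The cost is paid for each point of evaluation. We count exact arithmetic operations and take the gain as exactly known.

We also improve the theorem of \cite{ab} in its own exact setting. Theorem~\ref{th:exact} lowers the order to $\binom{n_1+n_2+k-1}{k}$. Theorem~\ref{th:lower} shows that, for fixed $k$ and $n_2=o(n_1)$, this is asymptotically optimal among exact linear schemes whose matrices are affine in the drift. Within that class, the tolerance in Theorem~\ref{th:main} therefore cannot be dispensed with.

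The construction draws on earlier ideas. The description of the gradient of an energy function by the stable manifold of the optimality system is classical \cite{lukes,sakamoto}. Alger, Christierson, Chen and Ghattas \cite{alger} use the fact that a $k$th derivative of an implicit map along one repeated direction costs $O(k)$ linearized solves, with mixed derivatives following by polarization. In our setting each such solve is a boundary value problem on a half-line. We discretize these problems in a Takenaka-Malmquist basis, whose connection with the ADI iteration for Lyapunov and Riccati equations is due to \cite{orw,mor}. What we add is a discretization of the whole nonlinear recursion that is stable uniformly in the size of the basis, and a proof that one set of real shifts gives the same exponential rate at every degree.

\section{Background}

Throughout, $|\cdot|$ is the Euclidean norm, matrices carry the spectral norm, and $v^{\otimes k}$ is the $k$-fold Kronecker power. We abbreviate $E=E_{11}$ and $A=A_{11}$. The generalized $k$-way Lyapunov matrix is
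\[
\cL_k^E(A)=\sum_{i=1}^k E^{\otimes(i-1)}\otimes A\otimes E^{\otimes(k-i)}.
\]

\subsection{Elimination of the constraint}

Suppose that $E$ and $\Delta=A_{12}^\top E^{-1}A_{12}$ are invertible. Let $\V=\ker A_{12}^\top$ and
\[
J=E^{-1}-E^{-1}A_{12}\Delta^{-1}A_{12}^\top E^{-1},\qquad
G=E^{-1}A_{12}\Delta^{-1}B_2,\qquad B=B_1-AG.
\]
The product $EJ$ is the discrete Leray projector of \cite{hss}. Direct multiplication gives
\begin{equation}\label{eq:J}
\begin{gathered}
\ran J=\ran J^\top=\V,\qquad \ker J=\ker J^\top=\ran A_{12},\\
JEx=J^\top E^\top x=x\quad\text{for }x\in\V.
\end{gathered}
\end{equation}
The matrix $J$ is never formed. A product $Jv$, or a column of $G$, takes one solve with the invertible matrix
\[
\bE=\begin{pmatrix}E&A_{12}\\A_{12}^\top&0\end{pmatrix}.
\]
As in \cite{ab}, the dynamical state of \eqref{eq:dae} is $x=JEx_1=x_1+Gu\in\V$. It satisfies
\[
\dot x=J\big(Ax+Bu+N(z\otimes z)\big),\qquad z=x-Gu.
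\]

\subsection{Polynomial approximations for HJB}

We allow any running cost
\[
\ell(x,u)=\tfrac12x^\top Qx+u^\top Mx+\tfrac12u^\top Ru
\]
with $Q$ and $R$ symmetric. The cost \eqref{eq:cost} has $Q=C_1^\top C_1$, $M=-G^\top Q$ and $R=\eta^{-1}I+G^\top QG$. Omitting the feedthrough, as in \cite[Sec.~3]{ab}, gives $M=0$ and $R=\eta^{-1}I$. The observability energy is the case $B_1=0$, $B_2=0$. The past energy results from changing the signs of $A$, $N$ and $B_1$ and using the cost $\frac12(\eta|y|^2+|u|^2)$. The following hypothesis is in force throughout the paper.

\begin{hypothesis}\label{hyp}
The matrices $E$, $\Delta$ and $R$ are invertible. There is a symmetric matrix $W$ with $A_{12}^\top W=0$ such that
\begin{equation}\label{eq:ric}
J^\top\big(A^\top WE+E^\top WA+Q-K^\top RK\big)J=0,\qquad K=R^{-1}(B^\top WE+M),
\end{equation}
and the restriction of $JA_c$ to $\V$ is Hurwitz, where $A_c=A-BK$.
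\end{hypothesis}

A power series on $\V$ that starts at degree two can be written in exactly one way as
\[
\cE(x)=\frac12\sum_{k\ge2}\hat w_k^\top(Ex)^{\otimes k}
\]
with symmetric tensors $\hat w_k\in\V^{\otimes k}$. Let $\widehat W_k\in\R^{n_1\times n_1^{k-1}}$ satisfy ${\tt vec}(\widehat W_k)=\hat w_k$. The derivative of $\cE$ at $x$ in a direction $h\in\V$ is $\lambda^*(x)^\top Eh$, where
\[
\lambda^*(x)=\sum_{k\ge2}\frac k2\,\widehat W_k(Ex)^{\otimes(k-1)}\in\V .
\]
With $H(x,u,\lambda)=\lambda^\top\big(Ax+Bu+N(x-Gu)^{\otimes2}\big)+\ell(x,u)$, the HJB equations for $\cE$ and the feedback $u^*$ are
\begin{equation}\label{eq:hjb}
H\big(x,u^*(x),\lambda^*(x)\big)=0,\qquad \partial_uH\big(x,u^*(x),\lambda^*(x)\big)=0 .
\end{equation}
Write $u^*=\sum_{j\ge1}u_j^*$ with $u_j^*$ homogeneous of degree $j$. The energy function is the solution with $\widehat W_2=W$ and $u_1^*(x)=-Kx$.

The second equation in \eqref{eq:hjb} determines $u_{k-1}^*$ from $\hat w_2,\dots,\hat w_k$. In the degree $k\geq3$ part of the first, $u^*_{k-1}$ multiplies the linear part of $\partial_uH$, which is zero. What remains is
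\begin{equation}\label{eq:proj}
(J^\top)^{\otimes k}\Big(\cL_k^{E^\top}(A_c^\top)\hat w_k-b_k\Big)=0,
\end{equation}
where $b_k$ is a symmetric tensor determined by $\hat w_2,\dots,\hat w_{k-1}$. No sum of $k$ eigenvalues of $JA_c|_\V$ vanishes, so \eqref{eq:proj} has exactly one solution in $\V^{\otimes k}$. The series $\cE$ and $u^*$ are therefore unique. For the cost \eqref{eq:cost} with $B_2=0$, equation \eqref{eq:proj} is the projected system of \cite[Sec.~4]{ab} with its right-hand side symmetrized. We quote their result for comparison only.

\begin{theorem}[{\cite[Th.~3]{ab}}]\label{th:ab}
Let $B_2=0$ and $k\ge3$. Then $\hat w_k$ is the first block of the solution of a nonsingular system with matrix
\[
\begin{pmatrix}\cL_k^{E^\top}(A_c^\top)&\mathcal M_k\\ \mathcal M_k^\top&0\end{pmatrix}
\]
of order $2n_1^k-(n_1-n_2)^k$ and right-hand side $(b_k,0)$. The blocks of $\mathcal M_k$ are Kronecker products of $A_{12}$ with matrices made of columns of the identity.
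\end{theorem}

\section{Reduction to linear problems in time}\label{sec:time}

Instead of expanding $\cE$ in all directions at once, we expand the optimal trajectory that starts from one vector. Put
\[
T=I+GK,\qquad L=RK-M,\qquad Q_c=Q-K^\top M-M^\top K+K^\top RK.
\]
These matrices are available once $K$ is known. By \eqref{eq:ric},
\begin{equation}\label{eq:lyap}
L=B^\top WE,\qquad J^\top\big(A_c^\top WE+E^\top WA_c+Q_c\big)J=0.
\end{equation}
After the substitution $u=\omega-Kx$, we have $z=Tx-G\omega$, and $H$ becomes
\[
H_c=\lambda^\top\big(A_cx+B\omega+N(z\otimes z)\big)+\tfrac12x^\top Q_cx-\omega^\top Lx+\tfrac12\omega^\top R\omega .
\]
Define $N^\sharp\in\R^{n_1\times n_1^2}$ by $h^\top N^\sharp(z\otimes\lambda)=\lambda^\top N(z\otimes h+h\otimes z)$. It has at most twice as many nonzero entries as $N$. The optimality conditions $\dot x=J\partial_\lambda H_c$, $\dot\lambda=-J^\top\partial_xH_c$ and $\partial_\omega H_c=0$ read
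\begin{equation}\label{eq:opt}
\begin{split}
\dot x&=J(A_cx+B\omega+f),\qquad x(0)=Jv,\\
-\dot\lambda&=J^\top(A_c^\top\lambda+Q_cx-L^\top\omega+T^\top g),\\
R\omega&=Lx-B^\top\lambda+G^\top g,
\end{split}
\end{equation}
with $f=N(z\otimes z)$ and $g=N^\sharp(z\otimes\lambda)$. The vector $v\in\R^{n_1}$ is arbitrary, and $v=Ex^0$ gives the initial state $x^0\in\V$.

We first regard $f$ and $g$ as data. Let $S(t)=e^{tJA_c}J$, which decays exponentially, and set
\[
(\cF f)(t)=\int_0^tS(t-s)f(s)\,ds,\qquad (\cF^*g)(t)=\int_0^\infty S(s)^\top g(t+s)\,ds.
\]
For bounded continuous $g$, the function $\cF^*g$ is the only bounded $\V$-valued solution of
\begin{equation}\label{eq:back}
-\dot\lambda=J^\top(A_c^\top\lambda+g).
\end{equation}
Indeed, the difference $r$ of two such solutions satisfies $r(t)=S(s)^\top E^\top r(t+s)$, which tends to zero as $s\to\infty$.

\begin{lemma}\label{lem:lin}
For bounded continuous $f$ and $g$, define in turn
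\begin{equation}\label{eq:sweeps}
\begin{split}
\xi&=\cF f,\\
\omega&=R^{-1}\big(L\xi+G^\top g-B^\top\cF^*(Q_c\xi+T^\top g)\big),\\
x&=Sv+\cF(f+B\omega),\\
\lambda&=\cF^*(Q_cx-L^\top\omega+T^\top g).
\end{split}
\end{equation}
Then \eqref{eq:opt} holds, and $\lambda=WE(x-\xi)+\cF^*(Q_c\xi+T^\top g)$.
\end{lemma}

\begin{proof}
The two differential equations hold by construction. The $\V$-valued function $\zeta=x-\xi$ satisfies $\dot\zeta=J(A_c\zeta+B\omega)$. Using $WEJ=W=J^\top E^\top W$ and \eqref{eq:lyap}, we find
\[
-\frac{d}{dt}WE\zeta=-W(A_c\zeta+B\omega)=J^\top\big(A_c^\top WE\zeta+Q_c\zeta-L^\top\omega\big).
\]
Uniqueness in \eqref{eq:back} gives $WE\zeta=\cF^*(Q_c\zeta-L^\top\omega)$, which is the formula for $\lambda$. Hence
\[
Lx-B^\top\lambda=L\xi-B^\top\cF^*(Q_c\xi+T^\top g),
\]
and the last equation of \eqref{eq:opt} follows from the definition of $\omega$.
\end{proof}

Let $\Phi$ be the linear map that sends $(v,f,g)$ through \eqref{eq:sweeps} to
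\[
(z,\lambda,u)=(Tx-G\omega,\ \lambda,\ \omega-Kx).
\]
Set $v_1=v$ and $v_j=0$ for $j>1$. With empty sums equal to zero, define for $j\ge1$
\begin{equation}\label{eq:rec}
\begin{gathered}
f_j=\sum_{i=1}^{j-1}N(z_i\otimes z_{j-i}),\qquad g_j=\sum_{i=1}^{j-1}N^\sharp(z_i\otimes\lambda_{j-i}),\\
(z_j,\lambda_j,u_j)=\Phi(v_j,f_j,g_j).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:id}
For all $v\in\R^{n_1}$ and $k\ge2$,
\[
\lambda_{k-1}(0)=\frac k2\,\widehat W_kv^{\otimes(k-1)},\qquad u_{k-1}(0)=u_{k-1}^*(Jv).
\]
\end{proposition}

This is a form of the stable manifold construction of \cite{lukes}. Because our cost may be indefinite, we include a proof in the appendix.

\section{Monolithic Formulation for All Degrees}

\subsection{One matrix for the whole expansion}

The error will be expressed through two parameters.

\begin{definition}\label{def:adm}
A pair $(\gamma,\delta)$ with $\gamma\ge2$ and $1/\gamma\le\delta\le\pi/4$ is \emph{admissible} if the matrices $J$, $A_c$, $B$, $G$, $K$, $L$, $T$, $Q_c$, $R^{-1}$, $N$ and $N^\sharp$ have norm at most $\gamma$, and
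\begin{equation}\label{eq:sector}
\|S(t)\|\le\gamma e^{-\re t/\gamma}\qquad\text{on }\Sigma=\{re^{i\theta}:r\ge0,\ |\theta|\le\delta\}.
\end{equation}
\end{definition}

Admissible pairs always exist under Hypothesis~\ref{hyp}. To see this, choose $\gamma_0\ge2$ that bounds the matrices and gives \eqref{eq:sector} for real $t\ge0$. Then $\|S(t)\|\le\gamma_0\exp(\gamma_0^2|\im t|-\re t/\gamma_0)$ for $\re t\geq0$, so we may take $\gamma=4\gamma_0^3$ and $\delta=1/\gamma$. Remark~\ref{rem:angle} gives conditions for a much larger angle.

Fix an integer $p\ge1$. Let the shifts $\sigma_1,\dots,\sigma_q$ consist of $p$ copies of each number $4^i$, $i\in\mathbb Z$, that lies in $[1/(8\gamma),\,2p\gamma^2]$. Order them so that $\sigma_q=1$. Then
\begin{equation}\label{eq:q}
q\le p\big(3+\log_4(p\gamma^3)\big).
\end{equation}
Let $\beta\in\R^q$ have entries $\beta_l=\sqrt{2\sigma_l}$. Let $D$ be the lower triangular matrix with $D_{ll}=\sigma_l$ and $D_{li}=\beta_l\beta_i$ for $i<l$, so that
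\begin{equation}\label{eq:D}
D+D^\top=\beta\beta^\top,\qquad De_q=e_q .
\end{equation}
The matrix that takes the place of those in Theorem~\ref{th:ab} is
\begin{equation}\label{eq:G}
\cG=\begin{pmatrix}D\otimes E-I_q\otimes A_c&I_q\otimes A_{12}\\ I_q\otimes A_{12}^\top&0\end{pmatrix}.
\end{equation}
For $F\in\R^{n_1\times q}$, solve the system with matrix $\cG$ and right-hand side $({\tt vec}(F),0)$, and let $\sol(F)$ be the first block of the solution, reshaped to $n_1\times q$. Define $\sol^*(F)$ in the same way from $\cG^\top$.

For a matrix $X$ with $q$ columns and a vector $a$, put
\[
\pi(X,a)=X+\beta_q^{-1}(a-X\beta)e_q^\top .
\]
This changes only the last column of $X$ and achieves $\pi(X,a)\beta=a$. Finally, let $\Psi=\pi(\Psi_0,\beta\otimes\beta)$, where $\Psi_0\in\R^{q^2\times q}$ solves the triangular Sylvester equation
\begin{equation}\label{eq:Psi}
(D\otimes I_q+I_q\otimes D)\Psi_0+\Psi_0D^\top=(\beta\otimes\beta)\beta^\top .
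\end{equation}
The discrete counterpart of \eqref{eq:sweeps} and \eqref{eq:rec} is, for $j=1,2,\dots$,
\begin{equation}\label{eq:alg}
\begin{split}
F_j&=\sum_{i=1}^{j-1}N(Z_i\otimes Z_{j-i})\Psi,\qquad
F_j^\sharp=\sum_{i=1}^{j-1}N^\sharp(Z_i\otimes\Lambda_{j-i})\Psi,\\
\Xi_j&=\pi\big(\sol(F_j),0\big),\\
\Omega_j&=R^{-1}\big(L\Xi_j+G^\top F_j^\sharp-B^\top\sol^*(Q_c\Xi_j+T^\top F_j^\sharp)\big),\\
X_j&=\pi\big(\sol(F_j+B\Omega_j+v_j\beta^\top),Jv_j\big),\\
\Lambda_j&=\sol^*(Q_cX_j-L^\top\Omega_j+T^\top F_j^\sharp),\\
Z_j&=TX_j-G\Omega_j,\qquad U_j=\Omega_j-KX_j .
\end{split}
\end{equation}
Every matrix on the left has $q$ columns, whatever the degree. We can now state the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. Assume Hypothesis~\ref{hyp}, let $(\gamma,\delta)$ be admissible, and let $p\ge1$. Then the matrix $\cG$, of order $q(n_1+n_2)$ with $q$ as in \eqref{eq:q}, is invertible. For every $v\in\R^{n_1}$ and every $k\ge2$, the recursion \eqref{eq:alg} satisfies
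\begin{equation}\label{eq:main}
\Big|\Lambda_{k-1}\beta-\frac k2\,\widehat W_kv^{\otimes(k-1)}\Big|+\big|U_{k-1}\beta-u^*_{k-1}(Jv)\big|
\le\gamma^{ck}e^{-p\delta/5}\,|v|^{k-1}.
\end{equation}
A solve with $\cG$ or $\cG^\top$ reduces to $q$ solves with the matrices
\[
\cK(\sigma_l)=\begin{pmatrix}\sigma_lE-A_c&A_{12}\\A_{12}^\top&0\end{pmatrix}
\]
or their transposes.
\end{theorem}

We defer the proof to the appendix and turn to the cost. Let $\nu\ge n_1+m$ bound the cost of multiplying a vector by one of $E$, $B$, $G$, $K$, $L$, $T$, $Q_c$, $R^{-1}$ or their transposes, and the cost of evaluating $N(a\otimes a')$ or $N^\sharp(a\otimes a')$ for vectors $a,a'$.

\begin{corollary}\label{cor:cost}
In the setting of Theorem~\ref{th:main}, let $d\ge2$, $0<\varepsilon<1$ and
\[
p=\big\lceil5\delta^{-1}\big(cd\ln\gamma+\ln(1/\varepsilon)\big)\big\rceil .
\]
\begin{enumerate}
\item[(a)] For $|v|\le1$, one run of \eqref{eq:alg} gives $\hat w_k^\top v^{\otimes k}$, $\widehat W_kv^{\otimes(k-1)}$ and $u^*_{k-1}(Jv)$ for all $2\le k\le d$, each with error at most $\varepsilon$. The run takes $4(d-1)q$ solves with $O(\log(p\gamma))$ distinct matrices $\cK(\sigma_l)$ and their transposes, one solve with $\bE$, and
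\[
O(d^2q^2\nu+dq^3n_1+q^4)
\]
further arithmetic operations.
\item[(b)] For $2\le k\le d$, any column of $\widehat W_k$ is obtained with error at most $e^{k-1}\varepsilon$ from $2^{k-1}$ such runs.
\end{enumerate}
\end{corollary}

\begin{proof}
The errors in (a) follow from \eqref{eq:main} and $\hat w_k^\top v^{\otimes k}=v^\top\widehat W_kv^{\otimes(k-1)}$. Each step of \eqref{eq:alg} has four solves with $\cG$ or $\cG^\top$. Forming $F_j$ and $F_j^\sharp$ takes $O(jq^2\nu)$ operations for the sums and $O(q^3n_1)$ for the products with $\Psi$. The rest of the step costs $O(q\nu)$. Equation \eqref{eq:Psi} is solved once, by substitution, in $O(q^4)$ operations.

For (b), put $j=k-1$ and use the polarization identity
\[
\widehat W_k(e_{i_1}\otimes\dots\otimes e_{i_j})=\frac1{2^jj!}\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\,\widehat W_k\Big(\sum_{l=1}^js_le_{i_l}\Big)^{\otimes j}.
\]
Each argument has norm at most $j$, so by \eqref{eq:main} the error is at most $\varepsilon j^j/j!\le e^j\varepsilon$.
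\end{proof}

\begin{remark}
Near the origin, $p$ need not grow with the degree. If $|v|\le\gamma^{-c}/2$, the sum of the errors \eqref{eq:main} over all $k\ge2$ is at most $\gamma^ce^{-p\delta/5}$.
\end{remark}

\begin{remark}
As in Theorem~\ref{th:ab}, $A_c$ differs from $A$ by a matrix of rank at most $m$. It need not be formed, since $\cK(\sigma)$ is a Schur complement of
\[
\begin{pmatrix}\sigma E_{11}-A_{11}&A_{12}&B\\A_{12}^\top&0&0\\K&0&-I_m\end{pmatrix}.
\]
Shifted saddle-point solves are also the basic step of the Riccati solver in \cite{bhsw}.
\end{remark}

\begin{remark}\label{rem:angle}
Stiffness alone does not force $\delta$ to be small. Let $E$ be symmetric positive definite, and use the $E$-norm on the complexification of $\V$. Suppose that, for positive constants $c_1,\alpha_0,\vartheta,\mu$, all $t\ge0$ and all $x$ in this space,
\[
\|e^{tJA_c}\|_E\le c_1e^{-\alpha_0t},\qquad
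|\im x^*A_cx|\le\vartheta\,(\mu\,x^*Ex-\re x^*A_cx).
\]
With $\theta=\arctan(1/\vartheta)$, the operators $e^{\pm i\theta}(JA_c-\mu)$ are dissipative. For $|\arg t|\le\theta$, writing $t=t_1+t_2e^{\pm i\theta}$ with $t_1,t_2\ge0$ gives
\[
\|e^{tJA_c}\|_E\le c_1\exp\big(-\alpha_0\re t+(\alpha_0+\mu)\vartheta|\im t|\big).
\]
The decay rate is thus at least $\alpha_0/2$ on $\Sigma$ if $\tan\delta\le\alpha_0/(2\vartheta(\alpha_0+\mu))$.

Now consider a family of discretizations for which these four constants are fixed, and for which the norms of $E$, $E^{-1}$ and the matrices in Definition~\ref{def:adm} are bounded by a power of $n_1$. Then $\delta$ is fixed and $\log\gamma=O(\log n_1)$. The number of solves in Corollary~\ref{cor:cost}(a) is polynomial in $d$, $\log n_1$ and $\log(1/\varepsilon)$. If also $\nu=O(n_1)$, the remaining work is $n_1$ times such a polynomial.
\end{remark}

\subsection{A smaller exact system}

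When the whole coefficient is wanted exactly, the blocks $\mathcal M_k$ in Theorem~\ref{th:ab} can be avoided. We combine two known devices. One moves the infinite eigenvalues of a Stokes pencil to a finite point \cite{cgs}, and the other stores only the distinct entries of a symmetric tensor \cite{sadegh}. Let
\[
\bA=\begin{pmatrix}A_c&-A_{12}\\-A_{12}^\top&0\end{pmatrix},\qquad
\iota=\begin{pmatrix}I_{n_1}\\0\end{pmatrix}\in\R^{(n_1+n_2)\times n_1}.
\]

\begin{theorem}\label{th:exact}
Assume Hypothesis~\ref{hyp} and let $k\ge3$. The system
\begin{equation}\label{eq:exact}
\cL_k^{\bE^\top}(\bA^\top)\,\mathbf w=\iota^{\otimes k}b_k
\end{equation}
is nonsingular, and $\hat w_k=(\iota^\top)^{\otimes k}\mathbf w$. Its restriction to symmetric tensors is a nonsingular system of order $\binom{n_1+n_2+k-1}{k}$ with the same solution. For $1\le n_2<n_1$, this order is smaller than $2n_1^k-(n_1-n_2)^k$.
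\end{theorem}

\begin{proof}
By \eqref{eq:J}, $x$ is the first block of a solution of the system with matrix $\cK(s)$ and right-hand side $(f,0)$ exactly when $x\in\V$ and $(s-JA_c)x=Jf$. Since $A_{12}$ is injective, $\cK(s)$ is invertible for $\re s\ge0$, and $\iota^\top\cK(s)^{-1}\iota$ is the Laplace transform of $S$. Moreover,
\[
s\bE-\bA=\begin{pmatrix}I&0\\0&(s+1)I\end{pmatrix}\cK(s)\begin{pmatrix}I&0\\0&(s+1)I\end{pmatrix}.
\]
Thus $\bE^{-1}\bA$ is Hurwitz. Comparing Laplace transforms shows that $\mathbf S(t)=e^{t\bE^{-1}\bA}\bE^{-1}$ satisfies $\iota^\top\mathbf S\iota=S$.

The product rule gives
\[
\mathbf S^{\otimes k}\cL_k^{\bE}(\bA)=\frac d{dt}(\mathbf S\bE)^{\otimes k},\qquad
S^{\otimes k}\cL_k^E(A_c)J^{\otimes k}=\frac d{dt}S^{\otimes k}.
\]
Integrating the first identity shows that $-\int_0^\infty(\mathbf S^\top)^{\otimes k}dt$ is the inverse of the matrix in \eqref{eq:exact}. Hence $(\iota^\top)^{\otimes k}\mathbf w=-\int_0^\infty(S^\top)^{\otimes k}b_k\,dt$. This vector lies in $\V^{\otimes k}$, and integrating the second identity shows that it solves \eqref{eq:proj}. It therefore equals $\hat w_k$.

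The matrix in \eqref{eq:exact} commutes with permutations of the modes, so it restricts to an invertible map of the symmetric tensors. In coordinates, one keeps the rows with nondecreasing multi-indices and adds up columns whose multi-indices differ by a permutation. This does not increase the number of nonzero entries in a row.

As functions of $n_2\in[0,n_1-1]$, the new order $\prod_{i=1}^k(n_1+n_2+i-1)/i$ is convex and the old order is concave. At $n_2=0$, the new order is at most $n_1^k$. At $n_2=n_1-1\ge1$, it is at most $(2n_1-1)n_1^{k-1}<2n_1^k-1$. The last claim follows.
\end{proof}

For $n_1=1024$, $n_2=1$ and $k=3$, the order drops from $1{,}076{,}884{,}481$ to $180{,}007{,}425$.

\section{Examples and Lower Bounds}

\subsection{Scalar example}

The recursion \eqref{eq:rec} can be checked by hand on the first example of \cite{ab}. Eliminating its constraint leaves $\dot x=-x+3x^2+u$ and $y=-x$, with $\eta=10$. Put $a=\sqrt{11}$. Then $W=(a-1)/10$, $A_c=-a$ and $Q_c=2aW$. We obtain $z_1=e^{-at}v$ and $\lambda_1=Wz_1$. At the second step,
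\[
\xi=\frac{3v^2}{a}(e^{-at}-e^{-2at}),\qquad g_2=6Wv^2e^{-2at},\qquad
\cF^*(Q_c\xi+g_2)=\frac{3Wv^2}{a}e^{-at}.
\]
Lemma~\ref{lem:lin} gives $\lambda_2(0)=3Wv^2/a$, so the cubic approximation of the energy is $Wv^2/2+Wv^3/a$. Its values at $v=\pm2^{-1/2}$ are $0.082611$ and $0.033220$ to six decimals. These match the second rows of Tables 1 and 2 in \cite{ab}.

\subsection{A cascade without input}

Let $k\ge3$, $r\ge2$ and $a\in[1,2]^r$. Let $C\in\{0,1\}^{k\times r}$ have rows $c_1^\top,\dots,c_k^\top$. Consider the states $\theta\in\R^r$ and $\psi_2,\dots,\psi_{k-1}$, write $\psi_1=c_1^\top\theta$, and set
\begin{equation}\label{eq:cascade}
\dot\theta_j=-a_j\theta_j,\qquad
\dot\psi_i=-\psi_i+\psi_{i-1}\,c_i^\top\theta\quad(2\le i\le k-1),\qquad
y=\psi_{k-1}+c_k^\top\theta .
\end{equation}
Append $n_2$ states that are constrained to vanish, so that $A_{12}^\top=(0\ \ I_{n_2})$. The result has the form \eqref{eq:dae} with $E=I$, diagonal $A$, $B_1=0$, $B_2=0$ and $n_1-n_2=r+k-2$. Hypothesis~\ref{hyp} holds with $\eta=1$ and $K=0$, and the energy is $\frac12\int_0^\infty y^2\,dt$. There is an admissible pair with $\delta=\pi/4$ and $\gamma$ polynomial in $n_1$.

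\begin{definition}
A \emph{linear scheme} is a finite sequence of linear systems $\cG_i(a)y_i=h_i$, nonsingular for all $a\in[1,2]^r$, together with an output. The entries of each $\cG_i$ are affine functions of $a$. Each $h_i$, and the output, is a polynomial in $a$ and the earlier solutions. The \emph{total order} is the sum of the orders of the distinct matrices $\cG_i$.
\end{definition}

On the family \eqref{eq:cascade}, Theorems~\ref{th:ab} and~\ref{th:exact} give linear schemes when they are applied degree by degree, starting from the Lyapunov equation for $W$. The recursion \eqref{eq:alg} is also a linear scheme, of total order at most $2q(n_1+n_2)$, but its output is approximate.

\begin{theorem}\label{th:lower}
Let $k\ge3$ and consider the systems \eqref{eq:cascade}.
\begin{enumerate}
\item[(a)] Let all entries of $C$ equal one, and let $v=e_1+\dots+e_r$. A linear scheme whose output equals $\hat w_k^\top v^{\otimes k}$ for all $a\in[1,2]^r$ has total order at least $\binom{n_1-n_2+1}{k}$.
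\item[(b)] Let $r=k$ and $a=(1,\dots,1)$. The entry of $\hat w_k$ with multi-index $(1,\dots,k)$ is $2\per(C)/(k!)^2$. Computing it with error less than $(k!)^{-2}$, given $k$ and $C$, is \#P-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Start \eqref{eq:cascade} from $v=(\theta^0,0)$. Then $\psi_{k-1}$ is homogeneous of degree $k-1$ in $\theta^0$. Since $2<k<2k-2$, the degree $k$ part of the energy is $\int_0^\infty\psi_{k-1}\,c_k^\top\theta\,dt$. The Laplace transforms of the $\psi_i$ satisfy
\[
\hat\psi_1(s)=\sum_j\frac{C_{1j}\theta_j^0}{s+a_j},\qquad
\hat\psi_i(s)=\frac1{s+1}\sum_jC_{ij}\theta_j^0\,\hat\psi_{i-1}(s+a_j).
\]
With $s_i=a_{j_i}+\dots+a_{j_k}$, it follows that
\begin{equation}\label{eq:formula}
\frac12\hat w_k^\top v^{\otimes k}=\sum_{j_1,\dots,j_k=1}^r
\frac{\prod_{i=1}^kC_{ij_i}\theta^0_{j_i}}{s_1\prod_{i=3}^k(1+s_i)}.
\end{equation}

For (a), group the terms by the vector $\mu\in\mathbb N_0^r$ that counts how often each index occurs. The sum becomes $\sum_\mu\varphi_\mu(a)/(\mu^\top a)$, where each $\varphi_\mu$ is rational, regular at $a=0$ and positive there. The entries of every $\mu$ add up to $k$, so the hyperplanes $\mu^\top a=0$ are distinct. Their number is $\binom{r+k-1}{k}=\binom{n_1-n_2+1}{k}$. At a point near zero that lies on exactly one of them, exactly one of the grouped terms is singular. Each form $\mu^\top a$ therefore divides the reduced denominator of \eqref{eq:formula}.

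Let $\chi(a)$ be the product of the determinants of the distinct matrices in the scheme. By Cramer's rule and induction, the output is a polynomial divided by a power of $\chi$. It equals $\hat w_k^\top v^{\otimes k}$ on an open set, and hence as a rational function. Every form $\mu^\top a$ thus divides $\chi$. The degree of $\chi$ is at most the total order, which proves (a).

For (b), every denominator in \eqref{eq:formula} equals $k!$, so the sum is $\prod_i(c_i^\top\theta^0)/k!$. Its coefficient of $\theta_1^0\cdots\theta_k^0$ is $\per(C)/k!$. On the left, the same coefficient is $k!/2$ times the stated entry. An approximation with error less than $(k!)^{-2}$ determines the integer $\per(C)$ by rounding. Computing the permanent of a $0$-$1$ matrix is \#P-hard by Valiant's theorem \cite{valiant}.
\end{proof}

The proof of Theorem~\ref{th:exact} also applies to the Lyapunov equation for $W$, which is \eqref{eq:proj} with $k=2$ and $b_2=-{\tt vec}(Q)$. Over the degrees $2,\dots,k$, the resulting scheme has total order at most $\binom{n_1+n_2+k}{k}$. For fixed $k$ and $n_2=o(n_1)$, this number and the bound in (a) are both $(1+o(1))n_1^k/k!$. Part (b) indicates why individual entries cost more in Corollary~\ref{cor:cost} than values of the energy and the feedback.

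\section{Conclusions and Future Work}

Given the stabilizing gain, the Taylor terms of the energy function and the feedback of a quadratic Stokes-type system can be evaluated to any accuracy with one saddle-point matrix. Its order is $q(n_1+n_2)$, where for a fixed sector angle $q$ grows nearly linearly with the degree and the number of digits, and polylogarithmically with the size of the data. Exact linear schemes with matrices affine in the drift cannot match this. For them, $n_1^k/k!$ is the optimal worst-case order when $k$ is fixed and $n_2=o(n_1)$.

We have not optimized the constant $c$ or the shifts, and we report no large-scale computations. The effects of rounding, inexact saddle-point solves and an inexact gain remain to be analyzed. For real-time control, it would be useful to combine the evaluations \eqref{eq:alg} with an offline compression of the feedback, such as that of \cite{alger}.

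\section{Appendix: proof of Theorem~\ref{th:main}}

We write $X\lesssim Y$ if $X\le\gamma^{c'}Y$ for an absolute constant $c'$. Since $\gamma\ge2$ and $\delta\ge1/\gamma$, this notation absorbs numerical constants and powers of $1/\delta$. It hides no dependence on $p$, on the degree or on the dimensions.

Two norms on vector-valued functions are used. On $H^1(0,\infty)$, let
\[
\|h\|_*^2=\|h-\dot h\|_{L^2}^2=\|h\|_{L^2}^2+\|\dot h\|_{L^2}^2+|h(0)|^2 .
\]
From $|h(t)|^2=-2\re\int_t^\infty h^*\dot h\,ds$, we get $\sup_{t\geq0}|h(t)|\le\|h\|_*$. Next, put $\alpha=1/(2\gamma)$ and $\tau=\gamma^{-2}$. Let $\cH$ be the space of entire functions with
\[
\|h\|_\cH=\sup_{t\in\Sigma-\tau}e^{\alpha\re t}|h(t)|<\infty .
\]
The shifted sector $\Sigma-\tau$ is convex and contains the disc of radius $\tau\sin\delta$ about each $t\ge0$. By Cauchy's estimate, functions in $\cH$ belong to $H^1(0,\infty)$.

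\begin{lemma}\label{lem:bounds}
In each of the norms $\|\cdot\|_*$ and $\|\cdot\|_\cH$,
\[
\|Sv\|\lesssim|v|,\qquad \|\cF h\|+\|\cF^*h\|\lesssim\|h\|,\qquad \|h\otimes h'\|\le2\|h\|\,\|h'\| .
\]
\end{lemma}

\begin{proof}
Consider $\|\cdot\|_*$ first. The bound for $Sv$ follows from \eqref{eq:sector} and $\dot S=JA_cS$. Since $\int_0^\infty\|S\|\,dt\le\gamma^2$, both $\cF$ and $\cF^*$ have norm at most $\gamma^2$ on $L^2$. The derivative of $\cF h$ is $JA_c\cF h+Jh$, and $\cF^*$ commutes with differentiation. This gives the second bound. The third follows from the bound on the supremum and
\[
h\otimes h'-\frac d{dt}(h\otimes h')=(h-\dot h)\otimes h'-h\otimes\dot h'.
\]

On $\Sigma-\tau$, we have $e^{-\alpha\re t}\le2$ and
\[
\|S(t)\|\le\|e^{-\tau JA_c}\|\,\|S(t+\tau)\|\le3\gamma e^{-2\alpha\re t}.
\]
These give the $\cH$-bounds for $Sv$ and for products. The integral defining $\cF^*h$ converges locally uniformly in $t\in\mathbb C$, so $\cF^*h$ is entire. The set $\Sigma-\tau$ is invariant under positive translations, and hence $\|\cF^*h\|_\cH\le\gamma^2\|h\|_\cH$.

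Finally, $(\cF h)(t)=t\int_0^1S(\theta t)h((1-\theta)t)\,d\theta$ is entire. For $t\in\Sigma-\tau$, convexity gives
\[
e^{\alpha\re t}|(\cF h)(t)|\le3\gamma\|h\|_\cH\,|t|\int_0^1e^{-\alpha\theta\re t}\,d\theta .
\]
If $\re t\le1$, then $|t|\le3$ and the integral is at most $2$. Otherwise $|t|\le3\re t$ and the integral is at most $1/(\alpha\re t)$.
\end{proof}

For stacked triples $Y=(z,\lambda,u)$ and $Y'=(z',\lambda',u')$, put
\[
\cN(Y,Y')=\big(N(z\otimes z'),\,N^\sharp(z\otimes\lambda')\big).
\]
Then \eqref{eq:rec} reads $Y_j=\Phi(v_j,h_j)$ with $h_j=\sum_{i=1}^{j-1}\cN(Y_i,Y_{j-i})$. By Lemma~\ref{lem:bounds}, there is a number $\Gamma=\gamma^{c_0}$, with $c_0$ absolute, such that in both norms
\begin{equation}\label{eq:Gamma}
\|\cN(Y,Y')\|\le\Gamma\|Y\|\,\|Y'\|,\qquad \|\Phi(v,h)\|\le\Gamma(|v|+\|h\|).
\end{equation}
Define $\kappa_1=\Gamma$ and $\kappa_j=\Gamma^2\sum_{i=1}^{j-1}\kappa_i\kappa_{j-i}$. Then $\kappa_j$ is $\Gamma^{3j-2}$ times the Catalan number of index $j-1$. By induction, in both norms and also for complex $v$,
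\begin{equation}\label{eq:major}
\|Y_j\|\le\kappa_j|v|^j,\qquad \kappa_j\le(4\Gamma^3)^j .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Each $Y_j$ is a homogeneous polynomial of degree $j$ in $v$. By \eqref{eq:major}, the series $(z,\lambda,u)=\sum_jY_j$ converges for small complex $v$. The sum is holomorphic in $v$ and in $t$ inside $\Sigma-\tau$, and it is $O(e^{-\alpha\re t})$. By Cauchy's estimates, its derivatives in $t$ and $v$ have the same decay for $t\ge0$. By Lemma~\ref{lem:lin} and \eqref{eq:rec}, the functions $x=z+Gu$, $\omega=u+Kx$ and $\lambda$ solve \eqref{eq:opt} with $f=N(z\otimes z)$ and $g=N^\sharp(z\otimes\lambda)$. Both $x$ and $\lambda$ take values in $\V$ when $v$ is real.

Take $v=Ex^0$ with $x^0\in\V$ small. Along the solution,
\[
\frac{dH_c}{dt}=(\partial_xH_c)^\top J\,\partial_\lambda H_c-(\partial_\lambda H_c)^\top J^\top\partial_xH_c=0 .
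\]
Since the solution decays, $H_c=0$ for all $t\geq0$.

Define $\bar\cE(x^0)=\int_0^\infty\ell(x,u)\,dt$, and let a prime denote the derivative with respect to $x^0$ in a direction $h\in\V$. By \eqref{eq:J}, every $w\in\V$ satisfies
\[
w^\top\partial_\lambda H_c=w^\top E\dot x,\qquad (\partial_xH_c)^\top w=-\dot\lambda^\top Ew.
\]
In particular, $\ell=H_c-\lambda^\top E\dot x$. The chain rule and $\partial_\omega H_c=0$ give
\[
\ell'=(\partial_xH_c)^\top x'+(\lambda')^\top(\partial_\lambda H_c-E\dot x)-\lambda^\top E\dot x'
=-\frac d{dt}\big(\lambda^\top Ex'\big).
\]
Hence $\bar\cE'=\lambda(0)^\top Eh$. At $t=0$, the identities $H_c=0$ and $\partial_\omega H_c=0$ now say that the analytic functions $\bar\cE$ and $x^0\mapsto u(0)$ solve \eqref{eq:hjb}.

For $j=1$, we have $\xi=0$ and $\omega=0$. Lemma~\ref{lem:lin} gives $\lambda_1(0)=WEx^0$ and $u_1(0)=-Kx^0$. Uniqueness of the series solution then proves the proposition for $v\in E\V$. For general $v$, the recursion depends only on $Jv$, and so does $\widehat W_kv^{\otimes(k-1)}$, because $v-EJv\in\ran A_{12}=\V^\perp$.
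\end{proof}

We now describe the discretization. Let $\phi(t)=e^{-tD}\beta$. Its Gram matrix $X=\int_0^\infty\phi\phi^\top dt$ is the unique solution of $DX+XD^\top=\beta\beta^\top$, so $X=I$ by \eqref{eq:D}. The components of $\phi$ are thus orthonormal, and they form a Takenaka-Malmquist system. For $h\in H^1(0,\infty)$, put
\[
[h]=\int_0^\infty h\,\phi^\top dt,\qquad \cP h=\pi\big([h],h(0)\big)\phi .
\]
Integration by parts gives
\begin{equation}\label{eq:parts}
[\dot h]=[h]D^\top-h(0)\beta^\top .
\end{equation}
The next lemma explains the correction $\pi$. It makes $\cP$ a contraction in a norm that controls products, however large $q$ is.

\begin{lemma}\label{lem:proj}
The map $\cP$ is the orthogonal projection, with respect to $\|\cdot\|_*$, onto the functions of the form $X\phi$. For $\re s<0$,
\[
\|(I-\cP)e^{s\,\cdot}\|_*=\frac{|1-s|\,|\rho(s)|}{\sqrt{2|\re s|}},\qquad
\rho(s)=\prod_{l=1}^q\frac{\sigma_l+s}{\sigma_l-s}.
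\]
\end{lemma}

\begin{proof}
Let $r=h-\cP h$. Then $r(0)=0$, and only the last column of $[r]$ can be nonzero. By \eqref{eq:parts} and $De_q=e_q$, we have $[\dot r]=[r]D^\top=[r]$. Thus $r-\dot r$ is $L^2$-orthogonal to every $X\phi$. The map $h\mapsto h-\dot h$ sends $X\phi$ to $X(I+D)\phi$, which proves the first claim. It also shows that $\|r\|_*$ is the $L^2$-distance from $h-\dot h$ to the functions $X\phi$.

For $h=e^{st}$, we have $h-\dot h=(1-s)h$, and the Fourier coefficients of $h$ form the vector $y=(D-s)^{-1}\beta$. By \eqref{eq:D} and the determinant formula for a rank-one update,
\[
1-\beta^\top y=\frac{\det(-D^\top-s)}{\det(D-s)}=(-1)^q\rho(s).
\]
Taking real parts in $y^*(D-s)y=y^*\beta$ gives
\[
2|\re s|\,|y|^2=2\re\beta^\top y-|\beta^\top y|^2=1-|\rho(s)|^2.
\]
Therefore $\|h\|_{L^2}^2-|y|^2=|\rho(s)|^2/(2|\re s|)$, as required.
\end{proof}

\begin{lemma}\label{lem:approx}
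For $h\in\cH$, we have $\|h-\cP h\|_*\lesssim e^{-p\delta/5}\|h\|_\cH$.
\end{lemma}

\begin{proof}
Let $\|h\|_\cH=1$ and $h_0(w)=h(w-\tau)$, so that $|h_0(w)|\le2e^{-\alpha\re w}$ on $\Sigma$. For $t\ge0$ and $t'=t+\tau$, Cauchy's formula gives
\[
h(t)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{e^{\alpha(w-t')/2}}{w-t'}\,h_0(w)\,dw .
\]
Let $\mathcal C_\pm$ be the rays $s=-\alpha/2+re^{\pm i(\pi+\delta)/2}$, $r\ge0$, oriented outward. If $\arg w=\mp\delta$, the fraction in the integrand equals $\int_{\mathcal C_\pm}e^{s(t'-w)}ds$, and $|e^{-sw}|\le e^{\alpha\re w/2}$ for $s\in\mathcal C_\pm$. Fubini's theorem yields
\begin{equation}\label{eq:contour}
h(t)=\frac1{2\pi i}\sum_\pm\pm\int_{\mathcal C_\pm}e^{st}e^{s\tau}\hat h_\pm(s)\,ds,\qquad
\hat h_\pm(s)=\int_0^{\infty e^{\mp i\delta}}e^{-sw}h_0(w)\,dw,
\end{equation}
with $|\hat h_\pm(s)|\le4/(\alpha\cos\delta)\lesssim1$. Because of the factor $e^{s\tau}$, the integrals over $\mathcal C_\pm$ converge absolutely in $\|\cdot\|_*$.

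On $\mathcal C_\pm$, we have $|s|\ge1/(4\gamma)$ and $-\re s\ge|s|\sin(\delta/2)\ge0.48\,\delta|s|$. Every factor of $\rho(s)$ has modulus at most one. If $|s|\le p\gamma^2$, some shift $\sigma$ lies in $[|s|/2,2|s|]$, and
\[
\Big|\frac{\sigma+s}{\sigma-s}\Big|^2=1-\frac{4\sigma|\re s|}{|\sigma-s|^2}\le1-\frac89\cdot0.48\,\delta\le e^{-2\delta/5}.
\]
This shift occurs $p$ times, so $|\rho(s)|\le e^{-p\delta/5}$. If instead $|s|>p\gamma^2=p/\tau$, then $e^{\tau\re s/2}\le e^{-p\delta/5}$. In both cases,
\[
|\rho(s)|\,e^{\tau\re s/2}\le e^{-p\delta/5}.
\]
Apply $I-\cP$ to \eqref{eq:contour} and use Lemma~\ref{lem:proj}. Since $|1-s|\le2+r$ and $2|\re s|\ge\alpha$, we obtain
\[
\|h-\cP h\|_*\lesssim e^{-p\delta/5}\,\alpha^{-1/2}\int_0^\infty(2+r)e^{-0.24\,\tau\delta r}\,dr\lesssim e^{-p\delta/5},
\]
where the last step uses $\tau\delta\ge\gamma^{-3}$.
\end{proof}

\begin{lemma}\label{lem:matrix}
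The matrix $\cG$ is invertible, and a solve with $\cG$ or $\cG^\top$ reduces to $q$ solves with the $\cK(\sigma_l)$ or their transposes. For $F\in\R^{n_1\times q}$,
\begin{gather*}
\cP\big(Sv+\cF(F\phi)\big)=\pi\big(\sol(F+v\beta^\top),Jv\big)\phi,\\
\cF^*(F\phi)=\sol^*(F)\phi,\qquad \cP(\phi\otimes\phi)=\Psi\phi .
\end{gather*}
\end{lemma}

\begin{proof}
After the unknowns and equations are grouped by shift, $\cG$ is block lower triangular with diagonal blocks $\cK(\sigma_l)$. These are invertible, as shown in the proof of Theorem~\ref{th:exact}. The equations for $X=\sol(F)$ and its multiplier $Y$ are
\[
EXD^\top-A_cX+A_{12}Y=F,\qquad A_{12}^\top X=0 .
\]
In column $l$, the earlier columns enter only through the running sum $\beta_lE\sum_{i<l}\beta_iXe_i$. The transposed system is solved in the reverse order.

Let $x=Sv+\cF(F\phi)$. Then $x(0)=Jv$, and the columns of $[x]$ lie in $\V$. Taking Fourier coefficients in $\dot x=J(A_cx+F\phi)$ and using \eqref{eq:parts}, we get
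\[
J\big(E[x]D^\top-A_c[x]-F-v\beta^\top\big)=0.
\]
Since $\ker J=\ran A_{12}$, this means $[x]=\sol(F+v\beta^\top)$, which is the first identity.

The matrix $X=\sol^*(F)$ has columns in $\V$ and satisfies $XD=J^\top(A_c^\top X+F)$. Thus $X\phi$ is a bounded $\V$-valued solution of \eqref{eq:back} with $g=F\phi$, which gives the second identity. Finally, \eqref{eq:parts} with $h=\phi\otimes\phi$ shows that $[\phi\otimes\phi]$ solves \eqref{eq:Psi}, which gives the third.
\end{proof}

With these lemmas in hand, it remains to compare the two recursions.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:matrix} contains the statements about $\cG$. To prove \eqref{eq:main}, define a linear map $\widetilde\Phi$ by modifying $\Phi$ as follows. Replace the data by $\tilde f=\cP f$ and $\tilde g=\cP g$, and apply $\cP$ to the right-hand sides of the first and third lines of \eqref{eq:sweeps}. By Lemma~\ref{lem:matrix}, the functions $\widetilde Y_j=(Z_j\phi,\Lambda_j\phi,U_j\phi)$ produced by \eqref{eq:alg} satisfy
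\[
\widetilde Y_j=\widetilde\Phi(v_j,\tilde h_j),\qquad \tilde h_j=\sum_{i=1}^{j-1}\cN(\widetilde Y_i,\widetilde Y_{j-i}).
\]

Put $\varepsilon_p=e^{-p\delta/5}$. We claim that, after enlarging the absolute constant $c_0$ in $\Gamma=\gamma^{c_0}$,
\begin{align}
\|\widetilde\Phi(v,h)\|_*&\le\Gamma(|v|+\|h\|_*),\label{eq:stab}\\
\|\Phi(v,h)-\widetilde\Phi(v,h)\|_*&\le\varepsilon_p\Gamma(|v|+\|h\|_\cH).\label{eq:cons}
\end{align}
The first bound follows from Lemma~\ref{lem:bounds}, because $\cP$ is a contraction. For the second, let $h=(f,g)\in\cH$. The exact functions $f$, $g$, $\xi$ and $x$ in \eqref{eq:sweeps} have $\cH$-norms $\lesssim|v|+\|h\|_\cH$, so Lemma~\ref{lem:approx} applies to each of them. It bounds $f-\tilde f$ and $g-\tilde g$ directly. With tildes marking the modified quantities, we also have
\begin{align*}
\xi-\tilde\xi&=(I-\cP)\xi+\cP\cF(f-\tilde f),\\
x-\tilde x&=(I-\cP)x+\cP\cF\big(f-\tilde f+B(\omega-\tilde\omega)\big).
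\end{align*}
The other lines of \eqref{eq:sweeps} apply the same bounded operators in both maps. Estimating the errors in $\xi$, $\omega$, $x$ and $\lambda$ in this order proves \eqref{eq:cons}.

Both $Y_j$ and $\widetilde Y_j$ are homogeneous of degree $j$ in $v$, so we may assume $|v|=1$. Define $\kappa_j$ with the enlarged $\Gamma$. Then \eqref{eq:major} still holds, and the same induction with \eqref{eq:stab} gives $\|\widetilde Y_j\|_*\le\kappa_j$. Let $r_j=\|Y_j-\widetilde Y_j\|_*$ and split
\[
Y_j-\widetilde Y_j=(\Phi-\widetilde\Phi)(v_j,h_j)+\widetilde\Phi(0,h_j-\tilde h_j).
\]
By \eqref{eq:Gamma} and \eqref{eq:major}, we have $\Gamma(|v_j|+\|h_j\|_\cH)\le\kappa_j$. Together with \eqref{eq:stab}, \eqref{eq:cons} and the bilinearity of $\cN$, this yields
\[
r_j\le\varepsilon_p\kappa_j+\Gamma^2\sum_{i=1}^{j-1}\big(r_i\kappa_{j-i}+\kappa_ir_{j-i}\big).
\]
Since $1+(2i-1)+(2(j-i)-1)=2j-1$, induction gives $r_j\le(2j-1)\varepsilon_p\kappa_j$.

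Now take $j=k-1$ and evaluate at $t=0$, where $\phi(0)=\beta$. By Proposition~\ref{prop:id}, the left-hand side of \eqref{eq:main} is at most
\[
2r_j\le2(2j-1)(4\Gamma^3)^j\varepsilon_p\le(16\Gamma^3)^j\varepsilon_p\le\gamma^{ck}\varepsilon_p
\]
with $c=3c_0+4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ab} H.~Adjerid and J.~Borggaard, Energy function approximations for differential algebraic polynomial systems of Stokes-type, arXiv:2507.18909, 2025.

\bibitem{albrekht} E.~G. Al'brekht, On the optimal stabilization of nonlinear systems, \emph{J. Appl. Math. Mech.} 25 (1961), 1254--1266.

\bibitem{alger} N.~Alger, B.~Christierson, P.~Chen and O.~Ghattas, Tucker tensor train Taylor series, arXiv:2603.21141, 2026.

\bibitem{bhsw} P.~Benner, M.~Heinkenschloss, J.~Saak and H.~K. Weichelt, Efficient solution of large-scale algebraic Riccati equations associated with index-2 DAEs via the inexact low-rank Newton-ADI method, arXiv:1804.01410, 2018.

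\bibitem{qqr} J.~Borggaard and L.~Zietsman, The quadratic-quadratic regulator problem: approximating feedback controls for quadratic-in-state nonlinear systems, arXiv:1910.03396, 2019.

\bibitem{bkp} T.~Breiten, K.~Kunisch and L.~Pfeiffer, Feedback stabilization of the two-dimensional Navier-Stokes equations by value function approximation, arXiv:1902.00394, 2019.

\bibitem{cgs} K.~A. Cliffe, T.~J. Garratt and A.~Spence, Eigenvalues of block matrices arising from problems in fluid mechanics, \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 1310--1318.

\bibitem{ck} N.~A. Corbin and B.~Kramer, Nonlinear feedback control in high dimensions using the polynomial-polynomial regulator, arXiv:2610.15942, 2026.

\bibitem{grasedyck} L.~Grasedyck, Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure, \emph{Computing} 72 (2004), 247--265.

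\bibitem{hss} M.~Heinkenschloss, D.~C. Sorensen and K.~Sun, Balanced truncation model reduction for a class of descriptor systems with application to the Oseen equations, \emph{SIAM J. Sci. Comput.} 30 (2008), 1038--1063.

\bibitem{kgbb} B.~Kramer, S.~Gugercin, J.~Borggaard and L.~Balicki, Scalable computation of energy functions for nonlinear balanced truncation, \emph{Comput. Methods Appl. Mech. Engrg.} 427 (2024), 117011.

\bibitem{lukes} D.~L. Lukes, Optimal regulation of nonlinear dynamical systems, \emph{SIAM J. Control} 7 (1969), 75--100.

\bibitem{mor} A.~Massoudi, M.~R. Opmeer and T.~Reis, Analysis of an iteration method for the algebraic Riccati equation, \emph{SIAM J. Matrix Anal. Appl.} 37 (2016), 624--648.

\bibitem{orw} M.~R. Opmeer, T.~Reis and W.~Wollner, Finite-rank ADI iteration for operator Lyapunov equations, \emph{SIAM J. Control Optim.} 51 (2013), 4084--4117.

\bibitem{sadegh} N.~Sadegh and H.~Almubarak, Recursive analytic solution of nonlinear optimal regulators, arXiv:2006.15685, 2020.

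\bibitem{sakamoto} N.~Sakamoto and A.~J. van der Schaft, Analytical approximation methods for the stabilizing solution of the Hamilton-Jacobi equation, \emph{IEEE Trans. Automat. Control} 53 (2008), 2335--2350.

\bibitem{shi} T.~Shi, A parallel factored ADI method for Sylvester tensor equations in the tensor-train format, arXiv:2612.29616, 2026.

\bibitem{valiant} L.~G. Valiant, The complexity of computing the permanent, \emph{Theoret. Comput. Sci.} 8 (1979), 189--201.

\end{thebibliography}

\end{document}
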